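# Quadratic and Exponential Settling Times of Imitation with Delayed Reputations in Congested Service Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile user knows the present quality of its own service, but knows the other services only by reputation. We ask how long pairwise proportional imitation takes to settle when reputations are delayed by a large time $\tau$ and congestion outweighs the network effect. For two identical providers and a constant initial history, we identify a function of the market share whose slope, when it has one sign, decides the answer. For one sign the settling time is asymptotic to an explicit multiple of $\tau^2$. For the other it is exponential in $\tau$, and we find the exact exponent when users sample the current population. With logarithmic payoffs, sampling the delayed population gives the quadratic law, while sampling the current one gives the exponential law. We also study heterogeneous markets with an interior equilibrium. With three or more providers and current sampling, periodically published reputations force exponential settling from an open set of initial states. Moving-average reputations give settling time $O(\tau)$ on an explicit region around the equilibrium.

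**Index Terms**—Sponsored service market, evolutionary game, social delay, metastability, travelling waves.

## I. Introduction

In a sponsored service market, Content and Service Providers (CSPs) subsidize the subscriptions of Mobile Users (MUs), who choose among the CSPs by imitating each other. Wang, Xiong, Niyato, Wang and Han [1] model this market as a hierarchical game. Their distributed algorithm lets the MUs reach equilibrium before every provider update. They also point out an asymmetry of information: an MU observes its own payoff at once, whereas the reputation of another CSP arrives with a social delay. They then examine whether stable states survive this delay.

Since the providers wait for the MUs, the length of the wait matters as well. This paper asks how it grows with the delay. A CSP with a good reputation keeps attracting MUs after it has become congested, and its reputation turns bad one delay later. The population therefore swings back and forth, and the wait depends on how much amplitude each swing loses. Our main results are as follows.

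1) For two identical CSPs, a fixed lag and a constant history, we define a *mobility* $\kappa$ as a function of the market share. If $\kappa'>0$, the settling time is asymptotic to an explicit multiple of $\tau^2$ (Theorem 1). If $\kappa'<0$, it is $e^{\Theta(\tau)}$ (Theorem 2). The market converges in both cases, and the two cases can have the same linearization.

2) In the exponential case with current sampling, we determine the exact exponent (Theorem 3). For the large-population logarithmic payoffs of [1], it follows that fresher information about market shares makes the market exponentially slower.

3) We then allow heterogeneous CSPs with decreasing payoffs and an interior equilibrium. Under periodic publication and current sampling, every such market with at least three CSPs is exponentially slow from an open set of initial states (Theorem 4). A moving average gives time $O(\tau)$ on an explicit region around the equilibrium (Theorem 5).

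Section II reviews related work and Section III gives the model. Section IV treats a fixed lag, and Section V treats the other two reputation rules. Section VI concludes. The Appendix proves Theorem 3.

## II. Related Work

In the usual delayed replicator dynamics, all payoffs are delayed, and a long delay destabilizes a mixed equilibrium [2], [3]. Old information causes similar herding in load balancing [4]. Fischer and Vöcking [5] restore convergence by making migration slow relative to the update period, and Park and Leonard [6] do so by regularizing the learning rule. The information structure of [1] is closer to that of Bertsekas and Tsitsiklis [7, Ch. 7], where a processor knows its own load and old loads of its neighbors. They prove convergence under any finite delay bound, and we borrow their maximum principle in Lemma 4. Such arguments give only upper bounds on the settling time. We know of no earlier sharp asymptotics or exponential lower bounds for imitation with this information structure.

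Exponentially long transients are known for $\epsilon\dot x=-x+f(x(t-1))$ [8], [9]. There the central equilibrium is unstable, the plateau heights are attracting points of $f$ or $f\circ f$, and the slow variables are the positions of the jumps. In our problem the solution converges to the central equilibrium, the plateau heights form a continuum, and the slow variable is the amplitude. This is closer to metastability in Burgers-type equations [10].

The travelling waves in the Appendix solve the lattice equation of Henkin and Polterovich [11]. We construct them by Diekmann's method [12], because we need uniform tail bounds. Comparing fronts by steepness goes back to Kolmogorov, Petrovskii and Piskunov [13], and Kaplan and Yorke [14] use a related argument for delay equations.

## III. Network Model: Imitation with Delayed Reputations

### A. System Model

There are $M$ CSPs with fixed strategies, and every MU subscribes to one of them. CSP $j$ has share $x_j$ and gives the payoff $y_j(t)=\pi_j(x_j(t))$. The realization in [1] is

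$$\pi_j(x)=\gamma_{j,1}\log\frac{b_j}{o_j+Nx}+\gamma_{j,2}\log(1+Nx)-(1-\theta_j)p_u. \tag{1}$$

Its terms represent congestion, the network effect and the subsidized price. Suppose that $\gamma_{j,1}-\gamma_{j,2}=\gamma>0$. As the number $N$ of MUs grows, (1) converges, up to an additive constant, to $-\gamma\log x$ in $C^2$ away from $x=0$. We call $\pi_j(x)=\alpha_j-\gamma\log x$ the *logarithmic payoffs*.

An MU considers CSP $j$ at rate $m_j(t)$. It compares the reputation $z_j(t)$ with its own present payoff, and switches at a rate proportional to the apparent gain. Counting arrivals and departures gives

$$\dot x_j=\sum_{i=1}^M\Big(x_im_j[z_j-y_i]_+-x_jm_i[z_i-y_j]_+\Big). \tag{2}$$

The terms with $i=j$ cancel. For $z=y$ and $m=x$, this is the replicator equation.

### B. Reputation and Sampling Rules

We consider three reputation rules:

- *Fixed lag:* $z_j(t)=y_j(t-\tau)$.
- *Periodic publication:* $z_j(t)=y_j(\tau\lfloor t/\tau\rfloor)$.
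- *Moving average:* $z_j(t)=\tau^{-1}\int_{t-\tau}^ty_j(s)\,ds$.

Sampling is *current* if $m_j(t)=x_j(t)$, and *delayed* if $m_j(t)=x_j(t-\tau)$. Throughout, the history is constant: $x(t)=x^0$ for $t\le0$. The positive constants $c$ and $C$ may change from line to line and never depend on $\tau$.

**Remark 1.** A fixed lag with delayed sampling is the information structure of [1, Sec. V-B], with uniform delay. The equation displayed there is

$$\dot x_j=x_j\sum_{i\ne j}x_i(t-\tau)\big(y_j(t)-y_i(t-\tau)\big).$$

It does not conserve the population. For two identical CSPs with logarithmic payoffs and $L=\log(x_2^0/x_1^0)\ne0$, the second derivative of $x_1+x_2$ at $0^+$ is $\gamma^2x_1^0x_2^0L(L-x_2^0+x_1^0)>0$. Our results concern (2), the balance equation of the imitation protocol itself.

## IV. Analysis of the Settling Time with a Fixed Lag

In this section $M=2$, $\pi_1=\pi_2=\pi$, and the lag is fixed. Let $0<a<b<1/2$ and $x^0=(1-a,a)$. We assume that $\pi$ is $C^2$ with $\pi'<0$ on a neighborhood of $[a,1-a]$.

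**Definition 1 (Settling Time and Mobility).** The settling time is

$$T(\tau)=\sup\{t\ge0:\min(x_1(t),x_2(t))\le b\}.$$

The mobility is $\kappa(x)=x(1-x)|\pi'(x)|$ under current sampling, and $\kappa(x)=x^2|\pi'(x)|$ under delayed sampling.

### A. Decomposition into Sweeps

Put $\psi(x)=\log\frac{1-x}{x}$ under current sampling, and $\psi(x)=\frac12-x$ under delayed sampling. Define

$$u=\psi(x_1),\qquad A=\psi(a),\qquad B=\psi(b),\qquad f=\pi\circ\psi^{-1},\qquad k=\kappa\circ\psi^{-1}.$$

Then $u=-A$ for $t\le0$, and $T$ is the last time at which $|u|\ge B$. The slopes $k'$ and $\kappa'$ have opposite signs.

Write $x=x_1(t)$, $\hat x=x_2(t-\tau)$ and $w=\psi(\hat x)=-u(t-\tau)$. If $w\ge u$, MUs move only from CSP 1 to CSP 2. Under current and delayed sampling respectively, (2) then gives

$$\dot u=f(w)-f(u),\qquad\qquad \dot u=\frac{\pi(\hat x)-\pi(x)}{1/\hat x-1/x}\,(w-u).$$

The case $w\le u$ is symmetric. Hence, under either rule,

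$$\dot u=F(u,-u(t-\tau)),\qquad F(\xi,w)=\begin{cases}K(\xi,w)(w-\xi),&w\ge\xi,\\K(-\xi,-w)(w-\xi),&w\le\xi.\end{cases} \tag{3}$$

Here $K$ is $C^1$, and the mean value theorem gives

$$K(\xi,w)=k(r)\quad\text{for some } r \text{ between }\xi\text{ and }w. \tag{4}$$

The function $F$ is Lipschitz and odd, and $|u|\le A$ at all times. Let $k_{\min}$ and $k_{\max}$ be the extreme values of $k$ on $[-A,A]$. Define

$$\xi_n(t)=(-1)^nu(t),\qquad w_n(t)=\xi_{n-1}(t-\tau)=-\xi_n(t-\tau),$$

so that $\dot\xi_n=F(\xi_n,w_n)$.

**Lemma 1.** *Let $\tau\ge1/k_{\min}$. There are times $0=t_0<t_1<\cdots$ and positive amplitudes $A=A_0>A_1>\cdots$ with the following properties. On the $n$-th sweep $[t_n,t_{n+1}]$, we have $w_n\ge\xi_n$, and $\xi_n$ increases strictly from $-A_n$ to $A_{n+1}$. Moreover,*

$$\tau<t_{n+1}-t_n\le3\tau,\qquad \xi_n(t_{n+1}-\tau)=-A_{n+1},\qquad A_n-A_{n+1}\ge2A_ne^{-3k_{\max}\tau}. \tag{5}$$

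*Proof.* Suppose that $\xi_n(t_n)=-A_n$. Suppose also that, on $(t_n,t_n+\tau]$, the input $w_n$ is nondecreasing, exceeds $-A_n$ and ends at $A_n$. This holds for $n=0$.

For $t'$ in this interval, $\dot\xi_n\le k_{\max}[w_n(t')-\xi_n]_+$ on $[t_n,t']$, so $\xi_n(t')<w_n(t')$. Thus $\xi_n$ increases strictly until the first time $t_{n+1}>t_n+\tau$ at which $\xi_n(t)+\xi_n(t-\tau)=0$.

Suppose that the sweep lasts beyond $t_n+2\tau$. If $\xi_n(t_n+\tau)=-d<0$, then on $[t_n+\tau,t_n+2\tau]$ we have $w_n\ge d$, so $\dot\xi_n\ge k_{\min}d$ while $\xi_n<0$. In every case, therefore, $\xi_n(t_n+2\tau)\ge0$. This forces $t_{n+1}\le t_n+3\tau$.

By strict monotonicity, $A_{n+1}:=\xi_n(t_{n+1})=-\xi_n(t_{n+1}-\tau)$ lies in $(0,A_n)$, and the hypotheses hold for $n+1$. The last inequality in (5) follows from $\dot\xi_n\le k_{\max}(A_n-\xi_n)$. ∎

In particular, the market converges to equal shares. If $n^*$ is the last index with $A_{n^*}\ge B$, then

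$$n^*\tau\le T\le3(n^*+1)\tau. \tag{6}$$

### B. Increasing Mobility: Quadratic Settling

**Theorem 1.** *Under either sampling rule, if $\kappa'>0$ on $[a,1-a]$, then*

$$\lim_{\tau\to\infty}\frac{T(\tau)}{\tau^2}=\left(\frac1{\kappa(b)}-\frac1{\kappa(1-b)}\right)^{-1}.$$

*Proof.* Here $k$ is decreasing. For a level $q\in(0,A)$, put $k_1=k(q)$ and $k_2=k(-q)$, so that $k_1<k_2$.

*Upper bound.* Take $q<B$ and $1/k_2<v_2<v_1<1/k_1$. Choose $\mu\in(0,k_{\min})$ so small that

$$k_1(e^{\mu v_1}-1)<\mu<k_2(1-e^{-\mu v_2}).$$

Let $J_n$ be the component of $\{t\ge-\tau:|u(t)|>q\}$ containing $t_n$, or the empty set if $A_n\le q$. Let $E_n=|u|-q$ on $J_n$, and $E_n=0$ elsewhere.

On $J_{n+1}$ we have $E_{n+1}=\xi_n-q$ and $w_n(t)\le q+E_n(t-\tau)$. Indeed, $t-\tau$ lies in $[t_n-\tau,t_{n+2}-\tau]$, and by Lemma 1 the function $\xi_{n-1}$ exceeds $q$ there only on $J_n$.

We claim that $E_n<C\min(P_n,Q_n)$ for one constant $C$, where

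$$P_n(t)=e^{-\mu(t-n(\tau+v_2))},\qquad Q_n(t)=e^{\mu(t+\tau-n(\tau+v_1))}.$$

This holds for $n=0$, since $J_0\subset[-\tau,1/k_{\min}]$. Assume it for $n$, and consider a first time at which it fails for $E=E_{n+1}$.

- Suppose that $E=CP_{n+1}$. Then $w_n\le q+e^{-\mu v_2}E$. By (3) and (4), $\dot E\le-k_2(1-e^{-\mu v_2})E$ if $w_n\ge q$, and $\dot E\le-k_{\min}E$ otherwise. So $\dot E<-\mu E$.
- Suppose that $E=CQ_{n+1}$. Then $w_n\le q+e^{\mu v_1}E$, so $\dot E\le k_1(e^{\mu v_1}-1)E<\mu E$.

Both conclusions are impossible at a first contact, which proves the claim.

If $|u(t)|\ge B$, then $E_n(t)\ge B-q$ for some $n$. Since $P_nQ_n=e^{\mu(\tau-n(v_1-v_2))}$, we get $n(v_1-v_2)\le\tau+O(1)$. The bound by $P_n$ gives $t\le n(\tau+v_2)+O(1)$. Hence $T\le\tau^2/(v_1-v_2)+O(\tau)$.

*Lower bound.* Now take $q>B$, $v_1>1/k_1$ and $0<v_2<1/k_2$. Choose $\mu\in(0,k_{\min})$ with

$$k_2(e^{\mu v_2}-1)<\mu<k_1(1-e^{-\mu v_1}),$$

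and redefine

$$P_n(t)=2Ae^{-\mu(t+\tau-n(\tau+v_1))},\qquad Q_n(t)=2Ae^{\mu(t-n(\tau+v_2))}.$$

We claim that $\xi_{n-1}>q-P_n-Q_n$ on $[-\tau,\infty)$. For $n=0$, we have $\xi_{-1}=A$ when $t\le0$, and $Q_0\ge2A$ when $t\ge0$. For $n\ge1$ the claim holds when $t\le0$, because $P_n\ge2A$ there.

Assume the claim for $n$, and consider a first contact $\xi_n=q-P-Q$, where $P=P_{n+1}$ and $Q=Q_{n+1}$. At that time,

$$w_n-\xi_n\ge\Delta:=(1-e^{-\mu v_1})P-(e^{\mu v_2}-1)Q.$$

By (3) and (4),

$$\dot\xi_n\ge\begin{cases}k_2\Delta,&w_n\le\xi_n,\\k_1\Delta,&\xi_n<w_n\le q,\\k_{\min}(P+Q),&w_n>q.\end{cases}$$

Each value exceeds $\mu P-\mu Q$, the derivative of $q-P-Q$. This is impossible at a first contact.

At $t=(n-\frac12)\tau+\frac n2(v_1+v_2)$ we have $P_n=Q_n=2Ae^{-\mu(\tau-n(v_1-v_2))/2}$. So $|u(t)|\ge B$ whenever $n(v_1-v_2)\le\tau-C$. Hence $T\ge\tau^2/(v_1-v_2)-O(\tau)$.

Letting $v_i\to1/k_i$ and $q\to B$ in both bounds completes the proof. ∎

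### C. Decreasing Mobility: Exponential Settling

Now assume that $\kappa'<0$, so that $k'>0$. By (5), a sweep takes exactly time $\tau$ to go from $-A_{n+1}$ to $A_{n+1}$. We show that it crosses the middle of this range quickly. It must then spend most of its time very near the endpoints, and this bounds the loss of amplitude.

**Definition 2 (Steepness and Barriers).** Let $-A\le p<q\le A$. A *profile* on $(p,q)$ is an increasing $C^1$ bijection $U:\mathbb R\to(p,q)$. A function $g$ is *steeper than* $U$ on an interval if, for each $\sigma$, the inequality $g(t)\ge U(t+\sigma)$ persists to the end of the interval once it holds. A profile $U$ is a *barrier* if there is a profile $W$ on $(p,q)$ such that

- $U$ is steeper than $W$ on $\mathbb R$, and
- $F(U(s),w)-U'(s)$ has the sign of $w-W(s)$, for all $s$ and all $|w|\le A$.

**Lemma 2.** *Let $U$ be a barrier on $(p,q)\subset(-A_n,A_n)$.*

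*(i) If $t'\in[t_n+\tau,t_{n+1}]$ and $w_n(t')\ge q$, then $\xi_n$ is steeper than $U$ on $[t_n,t']$.*

*(ii) Let $\delta=(A_n-A_{n+1})/2$, $p=-A_n$ and $q=A_n-\delta$. Then $U$ takes time at least $\tau$ to rise from $p+\delta$ to $q-\delta$.*

*Proof.* (i) We use induction on $n$. First, $w_n$ is steeper than $U$ on $[t_n,t_n+\tau]$. For $n=0$ it equals $A\ge q$ there. For $n\ge1$ the induction hypothesis covers the whole previous sweep, because $w_{n-1}(t_n)=A_n\ge q$.

On $[t_n+\tau,t']$ the input $w_n$ decreases, so it stays at least $q$. Thus $w_n$ is steeper than $U$ on $[t_n,t']$. Since $U$ and $W$ have the same range, $w_n$ is also steeper than $W$ there.

Fix $\sigma$ and put $\Delta(t)=\xi_n(t)-U(t+\sigma)$. Then $\Delta(t_n)<0$ and $\dot\Delta=g\Delta+\rho$, where $g$ is bounded and

$$\rho(t)=F(U(t+\sigma),w_n(t))-U'(t+\sigma)$$

has the sign of $w_n(t)-W(t+\sigma)$. If $\Delta(t)\ge0$, then $\rho$ was positive at some earlier time. By steepness of $w_n$, we have $\rho\ge0$ from then on. So $\Delta\ge0$ on $[t,t']$.

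(ii) Let $s$ be the time in the sweep at which $\xi_n(s)=p+\delta=-q$. By (5), $s<t_{n+1}-\tau$. Part (i) applies with $t'=s+\tau$, because $w_n(t')=q$. If $U(s+\sigma)=p+\delta$, it gives

$$U(s+\tau+\sigma)\le\xi_n(s+\tau)\le A_{n+1}=q-\delta.\qquad∎$$

**Lemma 3.** *There is $\epsilon>0$ such that, for all $-A\le p<q\le A$, the logistic profile*

$$U'=\epsilon\phi(U),\qquad\phi(r)=(r-p)(q-r),$$

*is a barrier on $(p,q)$.*

*Proof.* For small $y\ge0$, the implicit function theorem gives a $C^1$ solution $L(r,y)$ of $L\,K(r,r+yL)=1$, with $L(r,0)=1/k(r)$. Thus $F(r,r+yL)=y$.

For some $\eta>0$ independent of $r$, the function $F(r,\cdot)$ is strictly increasing on $[r,r+\eta]$. It is nonpositive to the left of this interval and at least $k_{\min}\eta$ to the right. Hence, for small $y$, the difference $F(r,w)-y$ has the sign of $w-r-yL$.

Put $\ell(r)=L(r,\epsilon\phi(r))$, $h(r)=r+\epsilon\phi(r)\ell(r)$ and $W=h(U)$. For small $\epsilon$, the map $h$ is an increasing diffeomorphism of $[p,q]$. So $W$ is a profile with the required sign property.

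Since $\phi$ is quadratic,

$$\phi(h)-\phi h'=-\epsilon\phi^2(\ell'+\epsilon\ell^2).$$

As $\epsilon\to0$, we have $\ell'\to(1/k)'<0$ uniformly in $r$, $p$ and $q$. The right side is therefore nonnegative for small $\epsilon$. This gives $W'\le\epsilon\phi(W)$, and scalar comparison shows that $U$ is steeper than $W$. ∎

**Theorem 2.** *Under either sampling rule, if $\kappa'<0$ on $[a,1-a]$, then $e^{c\tau}\le T(\tau)\le e^{C\tau}$ for all large $\tau$.*

*Proof.* The upper bound follows from (5) and (6). The logistic profile rises from $p+\delta$ to $q-\delta$ in time at most $\frac{2}{\epsilon(q-p)}\log\frac{q-p}{\delta}$. In Lemma 2(ii) we have $A_n\le q-p\le2A$. Therefore

$$A_n-A_{n+1}\le4Ae^{-\epsilon A_n\tau/2}. \tag{7}$$

Summing over $n\le n^*$ and using (6) gives the lower bound. ∎

Under current sampling, the exponent can be computed. For $x\in[a,b]$, put

$$v=\frac{2\log((1-x)/x)}{\pi(x)-\pi(1-x)}.$$

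Since $1/v$ is the mean of $k$ over $[-\psi(x),\psi(x)]$, we have $\kappa(1-x)<1/v<\kappa(x)$. So there are unique positive numbers $\mu_\pm$ with

$$\mu_+=\kappa(x)(1-e^{-\mu_+v}),\qquad\mu_-=\kappa(1-x)(e^{\mu_-v}-1). \tag{8}$$

Let $\beta(x)=\mu_+\mu_-/(\mu_++\mu_-)$.

**Theorem 3.** *Under current sampling, if $\kappa'<0$ on $[a,1-a]$, then*

$$\lim_{\tau\to\infty}\frac{\log T(\tau)}\tau=\max_{a\le x\le b}\beta(x).$$

*Proof.* See the Appendix. ∎

**Remark 2.** Take logarithmic payoffs. Delayed sampling gives $\kappa(x)=\gamma x$, so

$$T\sim\frac{b(1-b)}{1-2b}\,\gamma\tau^2.$$

Current sampling gives $\kappa(x)=\gamma(1-x)$ and $v=2/\gamma$. Both roots in (8) decrease with $x$, so

$$T=e^{(\beta(a)+o(1))\tau}.$$

For $a=0.4,\ 0.3,\ 0.2,\ 0.1$, solving (8) gives $\beta(a)/\gamma\approx0.10,\ 0.20,\ 0.31,\ 0.44$. Yet both systems have the linearization $\dot u=-\frac\gamma2(u(t)+u(t-\tau))$. By $C^2$ convergence, the payoffs (1) show the same quadratic and exponential regimes for every sufficiently large fixed $N$.

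**Remark 3.** Suppose that $M$ CSPs with logarithmic payoffs split into two groups, each with total equilibrium share $1/2$. By substitution in (2), states that are proportional to the equilibrium within each group remain so. The group totals obey the two-CSP equation, so Remark 2 applies to them.

## V. Impact of the Reputation Rule in Heterogeneous Markets

We now allow any $M$ and different payoffs. Assume that each $\pi_j$ is $C^2$ with $\pi_j'<0$ on $(0,1]$. Assume also that there is an interior equilibrium $x^*$, and normalize $\pi_j(x_j^*)=0$.

Fix $0<H_0<\min_j\pi_j(0^+)$, and assume that $\max_j\pi_j(x_j^0)\le H_0$. Constants may depend on $H_0$ and on the payoffs. For logarithmic payoffs, every interior initial state is covered by some $H_0$.

### A. A Maximum Principle

Every state satisfies $\min_jy_j\le0\le\max_jy_j$. If $\max_jy_j\le H\le H_0$, then the shares are bounded away from zero and $x_j\ge x_j^*-CH$ for all $j$. Since the shares sum to one, there is a constant $C_0\ge1$ with

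$$\|x-x^*\|\le CH,\qquad0\le H-y_j\le C_0H. \tag{9}$$

**Lemma 4.** *Under any of the rules in Section III, suppose that $\max_jy_j\le H\le H_0$ on $[s-\tau,s]$ for some $s\ge0$. Then this bound holds for all $t\ge s$, and*

$$\frac d{dt}(H-y_j)\ge c[z_j]_+-C(H-y_j). \tag{10}$$

*Proof.* A payoff rises only through departures, so $\dot y_j\le C\max_i[z_i-y_j]_+$. Hence $g(t)=\max_j\max_{[s,t]}[y_j-H]_+$ satisfies $g(t)\le C\int_s^tg$. It vanishes by Gronwall's inequality.

The departure terms in (2) now total at most $C(H-y_j)$. Some $y_i$ is nonpositive, so the arrival terms total at least $c[z_j]_+$. This gives (10). ∎

### B. Periodic Publication

Define weights $\lambda_j$ proportional to $1/|\pi_j'(x_j^*)|$, with $\sum_j\lambda_j=1$. Call CSP $j$ *minor* if $\lambda_j<1/2$. For logarithmic payoffs, $\lambda_j=x_j^*$.

**Theorem 4.** *Assume periodic publication, current sampling and $\tau\ge1$.*

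*(i) We have $\|x(t)-x^*\|\le C\exp(-te^{-C\tau})$.*

*(ii) There is a neighborhood of $x^*$, independent of $\tau$, with the following property. Let $x^0$ lie in it. Suppose that the CSPs with the highest and the lowest initial payoff are both minor, and that each of these two payoffs differs from all the other payoffs by at least $G>0$. Then*

$$\max_jy_j(n\tau)-\min_jy_j(n\tau)\ge G/2\qquad\text{for all integers }0\le n\le cGe^{c\tau}.$$

*If $M\ge3$, the initial states covered by (ii) form a nonempty open set. If all CSPs are minor, they have full measure in the neighborhood.*

*Proof.* Write $y^n=y(n\tau)$. During one period the reputation is the constant $z=y^n$, and the system behaves as if started from a constant history. So Lemma 4 applies with $H=\max z$. Integrating (10) gives

$$H-y_j^{n+1}\ge e^{-C\tau}(H-z_j+c[z_j]_+)\ge cHe^{-C\tau}.$$

Together with (9), this proves (i). We prove (ii) in three steps. All the states involved stay near $x^*$, by Lemma 4.

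*Step 1: One period.* Let $\mathcal Y$ be the set of payoff vectors of states, and let $z\in\mathcal Y\setminus\{0\}$. Let $\bar x$ maximize the strongly concave function

$$\Phi(x)=\sum_j\Big(\int_{x_j^*}^{x_j}\pi_j+z_jx_j\Big)$$

over the states with $\max y\le H$. By the Karush–Kuhn–Tucker conditions, its payoff vector is the unique element of $\mathcal Y$ of the form

$$\Psi(z)_j=\min(\nu-z_j,H),\qquad\nu\in\mathbb R.$$

We say that $j$ is *clipped* if $\nu-z_j>H$.

Put $g=y+z=\nabla\Phi$. Along (2),

$$\dot\Phi=\sum_{i<j}x_ix_j\big([z_i-y_j]_+-[z_j-y_i]_+\big)(g_i-g_j).$$

Each term is nonnegative, since $(z_i-y_j)-(z_j-y_i)=g_i-g_j$. Label the CSPs so that $z_1=H$, and put $d_j=g_1-g_j$. Keeping only the terms with $i=1$ gives

$$\dot\Phi\ge c\sum_jd_j\min(H-y_j,d_j).$$

On the other hand, strong concavity gives

$$\Phi(\bar x)-\Phi(x)\le\sum_j\big(d_j(x_j-\bar x_j)-c(x_j-\bar x_j)^2\big).$$

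Each summand is at most $Cd_j^2$. If $d_j>0$, it is also at most $Cd_j(H-y_j)$, because $\bar x_j\ge\pi_j^{-1}(H)$. Thus $\Phi(\bar x)-\Phi(x)\le C\dot\Phi$, and so

$$\|y^{n+1}-\Psi(y^n)\|\le Ce^{-c\tau}. \tag{11}$$

*Step 2: Properties of $\Psi$.* For $z$ near $0$, define $\Lambda(z)$ by $\Lambda(z)\mathbf 1-z\in\mathcal Y$. Put

$$E(z)=\Lambda(z)-\max z-\min z.$$

The function $\Lambda$ is $C^1$ with $\nabla\Lambda(0)=\lambda$, so $E$ is Lipschitz. In this step, $o(1)$ tends to zero as the neighborhood shrinks. Since $\lambda$ is normal to $\mathcal Y$ at $0$, any $y,y'\in\mathcal Y$ near $0$ satisfy

$$\lambda\cdot(y-y')=o(1)\|y-y'\|,\qquad\Lambda(y)-\Lambda(y')=o(1)\|y-y'\|. \tag{12}$$

Write $y=\Psi(z)$.

(a) *If $E(z)\le0$, then $y=\Lambda(z)\mathbf 1-z$ and $E(y)=-E(z)$.* Indeed, no coordinate of this reflection exceeds $H$, and $\Lambda(y)=\Lambda(z)$.

(b) *If $E(z)>0$, then $E(y)\le0$.* Some CSP is clipped, so $\max y=H$ and $\min y=\nu-H$. Also $\nu\mathbf 1-y\ge z$, so the shares corresponding to $\nu\mathbf 1-y$ sum to at most one. Hence $\Lambda(y)\le\nu$.

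(c) *If the best CSP $i$ in $z$ is unique and minor, then the second best is not clipped.* Otherwise we are in case (b), and $y_j=H$ for all $j\ne i$. By (12) with $y'=0$,

$$E(y)=\Big(\frac{1-\lambda_i}{\lambda_i}-1+o(1)\Big)H>0,$$

which contradicts (b).

(d) *Suppose that the worst CSP $i$ in $z$ is minor and trails the next one by $G'$, and that $0<E(z)\le G'/2$. Then $i$ leads in $y$ by at least $G'-2E(z)$, and $|E(y)|\le\vartheta E(z)$ for a constant $\vartheta<1$.*

To see this, start from $\Lambda(z)\mathbf 1-z$, whose $i$-th coordinate is $H+E(z)$. Lower this coordinate to $H$, and raise all the others by the common amount $d$ that returns the vector to $\mathcal Y$. By (12),

$$d=\Big(\frac{\lambda_i}{1-\lambda_i}+o(1)\Big)E(z)<E(z).$$

The other coordinates remain below $H$, so the resulting vector is $\Psi(z)$. The lead is $G'-E(z)-d$, and (12) gives $E(y)=-d+o(1)E(z)$.

*Step 3: Iteration.* If $E(y^0)\ge0$, let $i$ be the initially best CSP and call the even indices *high*. Otherwise let $i$ be the initially worst CSP and call the odd indices high. Define

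$$(G_n,R_n)=\begin{cases}\big(y_i^n-\max_{j\ne i}y_j^n,\ [-E(y^n)]_+\big),&n\text{ high},\\[2pt]\big(\min_{j\ne i}y_j^n-y_i^n,\ [E(y^n)]_+\big),&\text{otherwise}.\end{cases}$$

Then $G_0\ge G$ and $R_0=0$. Put $\eta=Ce^{-c\tau}$ with $C$ large, and suppose that $G_n>2R_n$.

- For high $n$, (11) and (a)–(c) give $G_{n+1}\ge G_n-\eta$ and $R_{n+1}\le R_n+\eta$.
- For the other $n$, (11), (a) and (d) give $G_{n+1}\ge G_n-2R_n-\eta$ and $R_{n+1}\le\vartheta R_n+\eta$.

By induction, $R_n\le C\eta$ and $G_n\ge G-Cn\eta$. These bounds maintain $G_n\ge G/2>2R_n$ for $n\le cG/\eta$, which proves (ii).

Finally, let $M\ge3$, and let $\lambda_1\le\lambda_2$ be the two smallest weights. Both CSPs are minor. The vector $(1,-1,d,\dots,d)$ with $d=(\lambda_2-\lambda_1)/(1-\lambda_1-\lambda_2)\in[0,1)$ is tangent to $\mathcal Y$ at $0$. So the open set of states covered by (ii) is nonempty. If all CSPs are minor, only states with tied payoffs can be excluded, and these form a null set. ∎

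### C. Moving Averages

Averaging removes the slowdown, with no change to the switching rate of the MUs.

**Theorem 5.** *With moving-average reputations and either sampling rule, $\|x(t)-x^*\|\le Ce^{-ct/\tau}$ for all sufficiently large $\tau$.*

*Proof.* Suppose that $\max_jy_j\le H$ on $[s-\tau,s]$, where $0<H\le H_0$. By Lemma 4 and (9), $|\dot z_j|\le C_0H/\tau$ after time $s$.

Let $t\ge s+\tau$, and suppose that $z_j(t)\ge H/2$. Then $z_j\ge H/4$ on $[t-\tau/(4C_0),t]$. Integrating (10) over $[t-\tau,t]$ gives

$$C_0H\ge\frac{c\tau H}{16C_0}-C\tau\big(H-z_j(t)\big).$$

So there is a constant $\eta\in(0,1/2)$ such that, for large $\tau$, all reputations are at most $(1-\eta)H$ from time $s+\tau$ on.

From then on, nobody leaves a CSP whose payoff exceeds $(1-\eta)H$, so such a payoff cannot rise. Suppose that $y_j(t)>(1-\eta)H$ for some $t\ge s+2\tau$. Then the same inequality holds throughout $[t-\tau,t]$. This gives $z_j(t)>(1-\eta)H$, a contradiction.

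The bound $H$ therefore shrinks by the factor $1-\eta$ every $3\tau$ time units, and (9) completes the proof. ∎

## VI. Conclusion

With delayed reputations, a market can converge and still oscillate for an exponentially long time. For two identical providers with a constant history and monotone mobility, the slope of the mobility separates quadratic from exponential settling. In heterogeneous congested markets with at least three providers, periodic publication can be exponentially slow, while a moving average settles in time $O(\tau)$.

Theorems 1–3 use exact symmetry, between two providers or between the two groups of Remark 3. We have not determined the settling time under a fixed lag for a general heterogeneous market.

## Appendix: Proof of Theorem 3

Here $f'=k>0$ and $f''>0$. For $r=\psi(x)$, we write $\beta_r=\beta(x)$, and we put $\beta^*=\max_{B\le r\le A}\beta_r$.

### A. Travelling Waves

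Let $-A\le p<q\le A$ with $\omega:=q-p\ge B$. Put $v=\omega/(f(q)-f(p))$, and let $\mu_\pm>0$ solve

$$\mu_+=k(q)(1-e^{-\mu_+v}),\qquad\mu_-=k(p)(e^{\mu_-v}-1).$$

These quantities are continuous in $(p,q)$, and agree with (8) when $(p,q)=(-r,r)$.

**Lemma 5.** *There is a barrier on $(p,q)$ that rises from $p+\delta$ to $q-\delta$ in time at most $(\mu_+^{-1}+\mu_-^{-1}+o(1))\log(1/\delta)$ as $\delta\to0$, uniformly in $(p,q)$.*

*Proof.* Put $h(D)=f(q)-f(q-D)$. This function is increasing and strictly concave on $[0,\omega]$, and it satisfies

$$vh(\omega)=\omega,\qquad k(q)D-CD^2\le h(D)\le k(q)D.$$

Consider the order-preserving operator $\mathcal TD(s)=\int_s^{s+v}h(D)$ and the functions

$$\overline D=\min(\omega,e^{-\mu_+s}),\qquad\underline D=[e^{-\mu_+s}-Re^{-2\mu_+s}]_+.$$

The linear operator $k(q)\int_s^{s+v}$ fixes $e^{-\mu_+s}$, and multiplies $e^{-2\mu_+s}$ by $(1+e^{-\mu_+v})/2<1$. Hence $\mathcal T\overline D\le\overline D$. For a large $R$ independent of $(p,q)$, we also get $\underline D\le\overline D$ and $\mathcal T\underline D\ge\underline D$.

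The iterates of $\overline D$ therefore decrease to a nonincreasing fixed point $D$, with $\underline D\le D\le\overline D$. It is $C^1$ and positive. Also $D<\omega$, since equality at one point would propagate forever to the right. Strict concavity gives

$$D(s)\ge vh(D(s+v))>D(s+v). \tag{13}$$

Start from the point $s=\mu_+^{-1}\log(2R)$, where $D\ge1/(4R)$, and iterate (13) to the left. For each $\eta>0$ this yields an $S$, independent of $(p,q)$, such that $\omega-D\le\eta$ on $(-\infty,-S]$.

Thus $U=q-D$ is a profile on $(p,q)$, and

$$U'(s)=f(U(s+v))-f(U(s))>0.$$

Since $F$ is strictly increasing in $w$, the profile $U$ is a barrier with $W=U(\cdot+v)$. Its right tail satisfies $q-U\le e^{-\mu_+s}$.

For the left tail, let $\mu$ be any fixed fraction of $\mu_-$ smaller than one. Choose $\eta$ with $k(p+\eta)(e^{\mu v}-1)<\mu$. For $s\le-S-v$, the function $E=U-p$ satisfies

$$E(s)=\int_s^{s+v}\big(f(p+E)-f(p)\big)\le k(p+\eta)\int_s^{s+v}E.$$

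The bound $E(s)<2\eta e^{\mu(s+S+v)}$ holds on $[-S-v,-S]$. The last inequality rules out a rightmost point of equality further left, so the bound holds for all $s\le-S$. The two tail bounds prove the lemma. ∎

### B. Lower Bound on the Settling Time

Apply Lemma 2(ii) to the barrier of Lemma 5. By (7), $\delta\to0$ as $\tau\to\infty$, uniformly for $A_n\ge B$. Hence, uniformly for such $n$,

$$A_n-A_{n+1}\le e^{-(\beta_{A_n}-o(1))\tau}.$$

For each $\eta>0$, the amplitudes must cross a fixed subinterval of $[B,A]$ on which $\beta_r\ge\beta^*-\eta$. By (6), $\liminf\tau^{-1}\log T\ge\beta^*$.

### C. Upper Bound on the Settling Time

Fix $n\ge1$ with $r:=A_n\ge B$, and put $m=\lceil\tau^2\rceil$. Let $v$ and $\mu_\pm$ correspond to $(-r,r)$. We show that, for large $\tau$ and uniformly in $n$,

$$A_n-A_{n+m+1}\ge ce^{-\beta_r\tau}. \tag{14}$$

By (6), this gives $T\le C\tau^3e^{\beta^*\tau}$ and finishes the proof.

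*Step 1: Positions of the sweeps.* By (7), the amplitudes $A_n,\dots,A_{n+m+3}$ all equal $r+O(e^{-c\tau})$. For $n\le j\le n+m+2$, let $\zeta_j$ be the zero of $\xi_j$ in sweep $j$, and put

$$I_j=\int_{t_j}^{t_{j+1}}(t-\zeta_j)\,df(\xi_j(t)).$$

Apply Lemma 2(i) to the logistic barrier on $(-A_{j+1},A_{j+1})$. It shows that $\xi_j$ passes each level $\rho$ in this interval within time $C\log\frac{2A}{A_{j+1}-|\rho|}$ of $\zeta_j$. This bound is integrable in $\rho$. The remaining levels contribute $O(\tau e^{-c\tau})$ to $I_j$. Hence $|I_j|\le C$.

Now let $j>n$. On sweep $j$ we have $\dot\xi_j=f(w_j)-f(\xi_j)$, and $w_j=\xi_j$ at both ends. Integration by parts over the sweep gives

$$A_j+A_{j+1}=\int t\,df(\xi_j)-\int t\,df(w_j).$$

Both measures have total mass $\Delta_j=f(A_{j+1})-f(-A_j)$. The first integral is $\zeta_j\Delta_j+I_j$. The second is

$$(\zeta_{j-1}+\tau)\Delta_j+\int_{t_j-\tau}^{t_{j+1}-\tau}(t-\zeta_{j-1})\,df(\xi_{j-1}).$$

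The last integral differs from $I_{j-1}$ only by contributions from $[t_{j-1},t_j-\tau]$ and $[t_j,t_{j+1}-\tau]$. By (5), the variations of $\xi_{j-1}$ on these intervals are $A_{j-1}-A_j$ and $A_j-A_{j+1}$. Therefore

$$(\zeta_j-\zeta_{j-1}-\tau)\big(f(r)-f(-r)\big)=2r-I_j+I_{j-1}+O(\tau e^{-c\tau}).$$

The terms $I_j$ telescope when we sum over $j$. So there is a constant $C_1$ with

$$|\zeta_{n+i}-\zeta_n-i(\tau+v)|\le C_1\qquad(0\le i\le m+2). \tag{15}$$

*Step 2: Lower bounds on the tails.* Define

$$D_i(s)=r-\xi_{n+i}\big(\zeta_n+i(\tau+v)+s\big),\qquad s_1=\tau+v+C_1.$$

We have $|u|\le r$ from time $t_n-\tau$ on, so $D_i\ge0$ in all the ranges used below. For $1\le i\le m$, equations (3) and (4) give

$$D_i'(s)=K_i(s)\big(D_{i-1}(s+v)-D_i(s)\big),\qquad k(-r)\le K_i(s)\le k(r). \tag{16}$$

The function $\xi_{n+i}$ is nonpositive on $[\zeta_{n+i-1},\zeta_{n+i}]$ and on $[\zeta_{n+i+1},\zeta_{n+i+2}]$. By (15), for $1\le i\le m$ and large $\tau$,

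$$D_i(-C_1)\ge r,\qquad D_i\ge r\ \text{ on }[s_1,s_1+v]. \tag{17}$$

Put

$$Z_+(s)=e^{-\mu_+(s+C_1)/2},\qquad Z_-(s)=e^{\mu_-(s-s_1-v)/2},$$

$$\vartheta_\pm=\frac1{\cosh(\mu_\pm v/2)},\qquad G_i^\pm=r\big(Z_\pm^2-\vartheta_\pm^iZ_\pm\big).$$

Substitution, using (8), shows that

$$(G_i^\pm)'(s)=k(\pm r)\big(G_{i-1}^\pm(s+v)-G_i^\pm(s)\big). \tag{18}$$

Wherever they are positive, $G_i^+$ is decreasing and $G_i^-$ is increasing. We claim that, for $0\le i\le m$,

$$D_i\ge G_i^+\ \text{ on }[-C_1,\infty),\qquad D_i\ge G_i^-\ \text{ on }[-iv,s_1+v].$$

For $i=0$ the right sides are nonpositive. Assume the claim for $i-1$.

The first inequality holds at $s=-C_1$, by (17). At a point where $D_i<G_i^+$, we have $G_i^+>0$, so the difference in (18) is negative. Since $K_i\le k(r)$, equation (16) gives $D_i'\ge(G_i^+)'$ there. Thus $D_i-G_i^+$ cannot become negative.

The second inequality holds at $s=-iv$, because $Z_-\le e^{-i\mu_-v/2}\le\vartheta_-^i$ there. At a point $s\le s_1$ where $D_i<G_i^-$, the difference in (18) is positive. Since $K_i\ge k(-r)$, we again get $D_i'\ge(G_i^-)'$. So the inequality holds up to $s_1$, and (17) covers $[s_1,s_1+v]$. This proves the claim.

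*Step 3: The peak.* By (15), the time $t_{n+m+1}$ corresponds to some $s\in[-C_1,s_1]$ in the definition of $D_m$. At this point,

$$A_n-A_{n+m+1}=D_m(s)\ge r\max(Z_+^2,Z_-^2)-r\max(\vartheta_+,\vartheta_-)^m.$$

The first maximum is smallest when its two entries agree, and it then equals $e^{-\beta_r(s_1+v+C_1)}$. The last term is $O(e^{-c\tau^2})$. This proves (14). ∎

## References

[1] W. Wang, Z. Xiong, D. Niyato, P. Wang, and Z. Han, "A hierarchical game with strategy evolution for mobile sponsored content and service markets," arXiv:1806.11264, 2018.

[2] Y. Tao and Z. Wang, "Effect of time delay and evolutionarily stable strategy," *J. Theor. Biol.*, vol. 187, 1997.

[3] J. Alboszta and J. Miękisz, "Stability of evolutionarily stable strategies in discrete replicator dynamics with time delay," *J. Theor. Biol.*, vol. 231, 2004.

[4] M. Mitzenmacher, "How useful is old information?" *IEEE Trans. Parallel Distrib. Syst.*, vol. 11, 2000.

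[5] S. Fischer and B. Vöcking, "Adaptive routing with stale information," *Theor. Comput. Sci.*, vol. 410, 2009.

[6] S. Park and N. E. Leonard, "Learning with delayed payoffs in population games using Kullback-Leibler divergence regularization," arXiv:2306.07535, 2023.

[7] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[8] C. Grotta-Ragazzo, C. P. Malta, and K. Pakdaman, "Metastable periodic patterns in singularly perturbed delayed equations," *J. Dynam. Differential Equations*, vol. 22, 2010.

[9] X. Pellegrin, C. Grotta-Ragazzo, C. P. Malta, and K. Pakdaman, "Metastable periodic patterns in singularly perturbed state dependent delayed equations," arXiv:1203.4115, 2012.

[10] H. Berestycki, S. Kamin, and G. Sivashinsky, "Metastability in a flame front evolution equation," *Interfaces Free Bound.*, vol. 3, 2001.

[11] G. M. Henkin and V. M. Polterovich, "Schumpeterian dynamics as a non-linear wave theory," *J. Math. Econom.*, vol. 20, 1991.

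[12] O. Diekmann, "Thresholds and travelling waves for the geographical spread of infection," *J. Math. Biol.*, vol. 6, 1978.

[13] A. N. Kolmogorov, I. G. Petrovskii, and N. S. Piskunov, "A study of the diffusion equation with increase in the amount of substance, and its application to a biological problem," *Bull. Moscow Univ. Math. Mech.*, vol. 1, 1937.

[14] J. L. Kaplan and J. A. Yorke, "On the stability of a periodic solution of a differential delay equation," *SIAM J. Math. Anal.*, vol. 6, 1975.
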